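# Pointwise adaptive estimation by model selection in several bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model selection in a single basis estimates the value of a signal at a point with a risk bounded by an oracle term. We ask which oracle term can be reached when $L$ bases are available. For any $L$ distinct wavelet or spline multiresolution analyses with compactly supported generators, and at every point, the $q^{th}$ smallest of the $L$ terms can be reached if and only if $q>L/2$. The median of the single-basis estimators is therefore optimal. For orthonormal wavelets, knowing that half of the bases are unbiased at every level does not improve the minimax rate over any Hölder ball. Kernel estimators behave differently. A determinant of Mellin transforms decides whether the better of two kernels can be matched, and its order of vanishing gives the exact loss when it cannot.

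## 1. Introduction

Suppose that a signal $s\in\mathbb H=\mathbb L_2(\mathbb R)$ is observed through

$$Y(t)=\langle s,t\rangle+\varepsilon W(t),\quad t\in\mathbb H,\qquad \varepsilon=\sigma/\sqrt n\in(0,1], \tag{1.1}$$

where $W$ is a centered Gaussian isonormal process. The quantity to be estimated is $T(s)=s(x_0)$.

Laurent, Ludeña and Prieur [12] select a projection estimator of a linear functional from an ordered collection of models. Their oracle inequality balances a penalty against the largest bias over the subsequent models. They also propose to use wavelet, Fourier and spline bases together, by computing their criterion within each basis and minimizing over all of them. No risk bound is given for this extension. We ask whether this procedure, or any other, does as well as the best of the bases, and if not, how well one can do.

When the whole signal is estimated in $\mathbb L_2$, the best basis of a large library can be matched up to a logarithmic factor (Donoho and Johnstone [6], Barron, Birgé and Massart [2], Birgé and Massart [3]). At a point, a single ordered family is handled by the method of Lepski [13]; see also Lepski and Spokoiny [14]. Goldenshluger and Lepski [7] select from much richer families of kernels, under a commutativity assumption, but their oracle involves the bias integrated over a neighbourhood of $x_0$. The adaptive filters of Juditsky and Nemirovski [10] and Ostrovskii et al. [15] also compete with estimators that are accurate on a whole neighbourhood. These results do not answer our question, because the oracle of [12] involves the bias at $x_0$ only. Cai and Low [4, 5] reduce estimation over a union of convex sets to a modulus of continuity. To our knowledge this modulus has not been determined for the sets that arise here.

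An example shows the difficulty. The function $2\cdot\mathbb 1_{[0,1/2)}$ on $[0,1]$ can be made continuous in two ways by changing it very close to $x_0=1/2$. If it is kept equal to $0$ on $[1/2,1]$, all its Haar projections of level at least one are exact at $x_0$, with value $0$. If it is interpolated symmetrically, all its Fourier sums are exact at $x_0$, with value $1$. The data cannot separate the two signals.

This example uses the fact that the Haar kernel is one-sided at a dyadic point. We prove that the same conflict occurs at every point and between any two disjoint groups of multiresolution analyses, however similar they are. This gives a complete description of the oracle inequalities that can hold. It also shows that the extension proposed in [12] can be inconsistent when all the bases but one are unbiased, whereas a median then converges at the rate $1/\sqrt n$.

Section 2 contains the framework, the procedure and the main theorem. Section 3 gives minimax rates and treats kernel estimators. The proofs are in Section 4.

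## 2. Main results

### 2.1. The framework

The signal belongs to the set $\mathcal S$ of continuous functions with compact support. We fix $p\ge1$. The letters $c,C$ denote positive constants that may depend on $p$, on the collections and on the smoothness index $\alpha$ of Section 3, but not on $\varepsilon$ or $s$.

For each $l\in\mathcal L=\{1,\dots,L\}$ we are given a collection of estimators

$$X_{l,m}=Y(u_{l,m}),\qquad \|u_{l,m}\|_2\le\Lambda 2^{m/2},\qquad m\in\mathbb N .$$

For projection estimators, $u_{l,m}$ is the element of the model $S_{l,m}$ that represents $T$ on this model. We set

$$B_l(m,s)=\sup_{j\ge m}|\langle u_{l,j},s\rangle-T(s)|,\qquad w_m=\varepsilon 2^{m/2}\sqrt{1+m},$$

$$\mathcal O_l(s)=\inf_{m\in\mathbb N}\{B_l(m,s)+w_m\}. \tag{2.1}$$

**Multiresolution collections.** A *generator* is a bounded, compactly supported real function $\varphi$ such that:

- $\varphi(\cdot/2)$ is a finite linear combination of the functions $\varphi(\cdot-k)$, $k\in\mathbb Z$;
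- $\sum_k\varphi(x-k)=1$ for all $x$;
- the functions $\varphi(\cdot-k)$ form a Riesz sequence.

We call $\varphi$ *orthonormal* if these functions are orthonormal. The Haar and Daubechies scaling functions are orthonormal generators, and every cardinal B-spline is a generator.

Given a generator $\varphi_l$, let $S_{l,m}$ be the closed span of the $\varphi_l(2^m\cdot-k)$. These spaces increase with $m$, and

$$u_{l,m}(x)=2^m\sum_k\varphi_l(2^mx_0-k)\,\tilde\varphi_l(2^mx-k),$$

where $\tilde\varphi_l\in S_{l,0}$ is the dual generator. The coefficients of $\tilde\varphi_l$ are the Fourier coefficients of $1/G$, where $G(\xi)=\sum_k\langle\varphi_l,\varphi_l(\cdot-k)\rangle e^{ik\xi}$ is a positive trigonometric polynomial with $G(0)=1$. They decay exponentially and sum to one. Hence, for some $\gamma>0$,

$$u_{l,m}\in S_{l,m},\qquad \int u_{l,m}=1,\qquad |u_{l,m}(x)|\le C2^me^{-\gamma2^m|x-x_0|}. \tag{2.2}$$

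In the orthonormal case, $u_{l,m}$ vanishes outside $\{|x-x_0|\le N2^{-m}\}$ for some $N$. Multiresolution collections are called *distinct* if the spaces $S_{l,0}$ are pairwise different.

**The Fourier collection.** Here $x_0\in(0,1)$, and the model of index $m$ consists of the trigonometric polynomials on $[0,1]$ of degree at most $2^m$.

**Oracle terms.** To a nonempty family $\mathcal Q$ of nonempty subsets of $\mathcal L$ we associate

$$\mathcal O_{\mathcal Q}(s)=\min_{A\in\mathcal Q}\ \max_{l\in A}\ \mathcal O_l(s).$$

If $\mathcal Q$ consists of all subsets of size $q$, this is the $q^{th}$ smallest of $\mathcal O_1(s),\dots,\mathcal O_L(s)$. We say that $\mathcal O_{\mathcal Q}$ is *attainable* if there is a constant $C$ such that, for every $\varepsilon$, some estimator $\hat T$ satisfies

$$\big(\mathbb E|\hat T-T(s)|^p\big)^{1/p}\le C\,\mathcal O_{\mathcal Q}(s)\quad\text{for all }s\in\mathcal S. \tag{2.3}$$

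The estimator may use the whole observation (1.1).

### 2.2. The estimation procedure

We apply the rule of [12], with simplified weights, to each collection. We then combine the estimates instead of comparing the criteria.

**Definition 1** *Let $\lambda=\Lambda\sqrt p$ and*

$$\widehat{\mathrm{Crit}}_l(m)=\sup_{j\ge m}\big(|X_{l,j}-X_{l,m}|-2\lambda w_j\big)_++\lambda w_m .$$

*Let $\hat m_l$ be the smallest $m$ such that $\widehat{\mathrm{Crit}}_l(m)\le\inf_j\widehat{\mathrm{Crit}}_l(j)+\varepsilon$. We set*

$$\hat T_l=X_{l,\hat m_l},\qquad \hat T_{\mathcal Q}=\min_{A\in\mathcal Q}\ \max_{l\in A}\ \hat T_l .$$

When $L$ is odd and $\mathcal Q$ consists of the subsets of size $(L+1)/2$, $\hat T_{\mathcal Q}$ is the median of the $\hat T_l$.

**Proposition 1** *For arbitrary collections, if any two members of $\mathcal Q$ intersect, then $\hat T_{\mathcal Q}$ satisfies (2.3).*

Our main result is that no other oracle term is attainable.

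**Theorem 1** *Consider any $L$ distinct multiresolution collections and any $x_0\in\mathbb R$. Then $\mathcal O_{\mathcal Q}$ is attainable if and only if any two members of $\mathcal Q$ intersect. In particular, the $q^{th}$ smallest oracle term is attainable if and only if $q>L/2$.*

*The same holds, for any $x_0\in(0,1)$, if one collection is the Fourier collection and the others are distinct multiresolution collections with orthonormal generators.*

**Comments:**

- With two bases, one can match the first or the second, but not the better of the two.
- With a wavelet basis, a different spline basis and the Fourier basis, one can match the second best but not the best. For the negative statement, apply Theorem 1 to the first two.
- Proposition 1 is the usual majority argument, familiar for instance from inference with invalid instruments [11]. There the biases are free parameters. Here all the biases, at all levels, are determined by one function, and the task is to show that they constrain each other so little that a majority is needed. Theorem 3 shows that this is false for kernel estimators.
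- Theorem 1 does not classify the attainable terms for families that contain both the Fourier collection and a non-orthonormal generator.

## 3. Minimax results

For $\mathcal F\subset\mathcal S$, let $R(\mathcal F)=\inf_{\hat T}\sup_{s\in\mathcal F}(\mathbb E|\hat T-T(s)|^p)^{1/p}$.

### 3.1. Wavelet and spline collections

For $\alpha>0$, let $\mathcal H_\alpha$ be the set of signals in the unit ball of the Hölder space of order $\alpha$. Let $\mathcal H_0=\{s\in\mathcal S:\|s\|_\infty\le1\}$. It is classical that $R(\mathcal H_\alpha)\le C\varepsilon^{2\alpha/(2\alpha+1)}$ (see [16]). For nonempty $A\subset\mathcal L$ and $\eta\ge0$, put

$$\mathcal N_A(\eta)=\{s\in\mathcal S:\ B_l(0,s)\le\eta\text{ for all }l\in A\}.$$

On $\mathcal N_A(0)$, every estimator of every collection in $A$ is unbiased. Clearly $R(\mathcal N_A(\varepsilon))\le C\varepsilon$.

**Theorem 2** *Consider distinct multiresolution collections. Let $A,A'\subset\mathcal L$ be nonempty and disjoint, and let $\alpha\ge0$. If the generators are orthonormal, then*

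$$R\big(\mathcal H_\alpha\cap(\mathcal N_A(0)\cup\mathcal N_{A'}(0))\big)\ge c\,\varepsilon^{2\alpha/(2\alpha+1)} .$$

*For general generators, there is an integer $r$, depending only on them, such that*

$$R\big(\mathcal H_\alpha\cap(\mathcal N_A(\varepsilon)\cup\mathcal N_{A'}(\varepsilon))\big)\ge c\,\big(\ln(e/\varepsilon)\big)^{-r}\varepsilon^{2\alpha/(2\alpha+1)} .$$

*The constants do not depend on $x_0$.*

The next statement covers the extension proposed in [12], whatever its weights.

**Corollary 1** *Consider $L\ge2$ distinct multiresolution collections with orthonormal generators. Let $(\hat l,\hat m)$ be any measurable function of the differences $X_{l,j}-X_{l,m}$, $l\in\mathcal L$, $j,m\in\mathbb N$. For every $\varepsilon$ there is $s\in\mathcal H_0$ such that $B_l(0,s)=0$ for all $l$ but one, and*

$$\mathbb E|X_{\hat l,\hat m}-T(s)|\ge c .$$

**Comments:**

- In the orthonormal case the rate is parametric on each of the two sets. On their union it is the rate of the entire Hölder ball. For $\alpha=0$, no estimator is uniformly consistent on the union.
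- We do not know whether the logarithmic factor in the second bound can be removed.
- For $L\ge3$, Proposition 1 gives a risk of order $\varepsilon$ for the signal of Corollary 1. A small criterion shows that the estimates of a basis agree with each other. It does not show that they are correct.

### 3.2. Kernel collections

Let $x_0=0$. A *kernel* is a function $K$ supported in $[-1,1]$, with $\int K=1$ and $|K(x)|\le C(1+|\ln|x||)^C$. Put $K_h=h^{-1}K(\cdot/h)$. We define $\mathcal O_K$ by (2.1), with the bias taken over all smaller bandwidths as in [14]:

$$B_K(m,s)=\sup_{0<h\le2^{-m}}|\langle K_h,s\rangle-s(0)| .$$

Let $\mathcal N_K=\{s\in\mathcal S:B_K(0,s)=0\}$ and $\mathcal M^\pm_K(z)=\int_0^1x^zK(\pm x)\,dx$. For two kernels $K$ and $\bar K$, let $\kappa\in\mathbb N\cup\{\infty\}$ be the order of vanishing at $z=0$ of

$$\mathcal M^+_K(z)\,\mathcal M^-_{\bar K}(z)-\mathcal M^-_K(z)\,\mathcal M^+_{\bar K}(z). \tag{3.1}$$

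**Theorem 3**

**(i)** *The term $\min(\mathcal O_K,\mathcal O_{\bar K})$ is attainable if and only if $\kappa=\infty$.*

**(ii)** *If $\kappa<\infty$, then*

$$c\big(\ln(e/\varepsilon)\big)^{-\kappa}\le R\big(\mathcal H_0\cap(\mathcal N_K\cup\mathcal N_{\bar K})\big)\le C\big(\ln(e/\varepsilon)\big)^{-\kappa}.$$

**(iii)** *Let $K_1,\dots,K_L$, $L\ge2$, be kernels whose integrals over $[0,1]$ are pairwise different. Then the second smallest oracle term is attainable, and the smallest is not.*

**Comments:**

- The rate on $\mathcal H_0\cap(\mathcal N_K\cup\mathcal N_{\bar K})$ is either parametric or an integer power of $1/\ln n$. No intermediate rate occurs.
- Two even kernels have $\kappa=\infty$. If $K$ is even and $\bar K-K$ is odd, then $\kappa$ is the first $i$ such that $\int_0^1(\bar K-K)(x)(\ln x)^i\,dx\ne0$. Hence every value of $\kappa$ occurs.
- The best attainable rank is $2$ for the kernels in (iii), however large $L$ is, and $\lfloor L/2\rfloor+1$ for multiresolution analyses.
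- The sufficiency in (i) rests on averaging each kernel with the other. This is the argument for the consistency of Hausdorff summation methods [8, Chapter XI]. Its analogue for translations is used in [7, 10].

## 4. Proofs

### 4.1. Proof of Proposition 1

The bound for one collection is a version of Theorem 1 of [12], which we prove for completeness. We omit the index $l$.

Let $\Xi=\sup_j(\varepsilon|W(u_j)|-\lambda w_j)_+$. The Gaussian tail bound gives

$$\mathbb E\,\Xi^p\le C\varepsilon^p\sum_j2^{jp/2}e^{-p(1+j)/2}\le C\varepsilon^p .$$

For every $m$,

$$\widehat{\mathrm{Crit}}(\hat m)\le\widehat{\mathrm{Crit}}(m)+\varepsilon\le2B(m,s)+2\Xi+\lambda w_m+\varepsilon .$$

With $j=\max(m,\hat m)$ we have $\lambda w_j\le\lambda w_m+\widehat{\mathrm{Crit}}(\hat m)$. Therefore

$$
\begin{aligned}
|X_{\hat m}-T(s)|&\le|X_{\hat m}-X_j|+|X_j-T(s)|\\
&\le\widehat{\mathrm{Crit}}(\hat m)+3\lambda w_j+B(m,s)+\Xi\le C\big(B(m,s)+w_m+\Xi\big).
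\end{aligned}
$$

Thus the risk of $\hat T_l$ is at most $C\mathcal O_l(s)$.

Let $A\in\mathcal Q$. Every member of $\mathcal Q$ meets $A$, so $\min_{l\in A}\hat T_l\le\hat T_{\mathcal Q}\le\max_{l\in A}\hat T_l$. Hence $|\hat T_{\mathcal Q}-T(s)|\le\sum_{l\in A}|\hat T_l-T(s)|$, which gives (2.3). ∎

### 4.2. Proof of Theorem 1

All our lower bounds use Le Cam's two-point inequality. If $\|f_1-f_0\|_2\le\varepsilon$, the two laws of $Y$ are at total variation distance less than $1/2$. Every estimator then satisfies

$$\max_{i=0,1}\mathbb E_{f_i}|\hat T-T(f_i)|\ge|T(f_1)-T(f_0)|/4. \tag{4.1}$$

We need three lemmas, in which $\varphi_1,\dots,\varphi_L$ generate distinct collections. The first says that the only linear relations between their spaces come from polynomials.

**Lemma 1** *There is an integer $r\ge1$ with the following property. Let $v_l=\sum_k\beta_{l,k}\varphi_l(\cdot-k)$, with arbitrary real coefficients. If $\sum_lv_l=0$ almost everywhere, then each $v_l$ is almost everywhere a polynomial of degree less than $r$.*

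The second replaces a function by one that the collections in $A$ cannot distinguish from it, and that the other collections do not see.

**Lemma 2** *There are constants $H$ and $C_i$, $i\ge0$, with the following property. Let $A\subset\mathcal L$. Let $h$ be bounded, supported in $[-1,1]$ and orthogonal to the polynomials of degree less than $r$. Then there is a $C^\infty$ function $g$, supported in $[-H,H]$, such that $\|g^{(i)}\|_\infty\le C_i\|h\|_\infty$ for all $i$ and*

$$g-\mathbb 1_A(l)\,h\ \perp\ S_{l,0}\quad\text{for all }l\in\mathcal L .$$

The third applies this replacement at all scales around $x_0$.

**Lemma 3** *There is $D_0\ge1$ such that, for all $x_0$, $A\subset\mathcal L$, $D\ge D_0$ and integers $0\le m\le M$, there exist $f_0,f_1\in C_c^\infty(\mathbb R)$ satisfying:*

**(a)** *$f_0(x_0)=0$, $f_1(x_0)=1$ and $\|f_1-f_0\|_2\le C\sqrt D\,2^{-M/2}$;*

**(b)** *$\|f_0^{(i)}\|_\infty+\|f_1^{(i)}\|_\infty\le C_iD^r2^{iM}$ for all $i\ge0$;*

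**(c)** *$B_l(m,f_0)\le\eta$ for $l\notin A$ and $B_l(m,f_1)\le\eta$ for $l\in A$, where $\eta=CD^re^{-\gamma D/2}$ in general, and $\eta=0$ if the generators are orthonormal;*

**(d)** *as $M\to\infty$, $f_0$ and $f_1$ converge in $\mathbb L_2$ to the same limit.*

*The constants do not depend on $x_0,A,D,m,M$.*

#### 4.2.1. Proof of Lemma 1

Describing relations between translates by a matrix of polynomials is standard (see Jia and Micchelli [9]). The structure of finite dimensional translation invariant spaces is also classical [1]. We give the full argument.

*Step 1: there is no nontrivial relation with finitely many nonzero coefficients.* Otherwise, taking Fourier transforms, we get

$$\sum_{l\in I}P_l(\xi)\hat\varphi_l(\xi)=0$$

with nonzero trigonometric polynomials $P_l$. Choose such a relation with $I$ nonempty and minimal. The $\hat\varphi_l$ are nonzero entire functions, so $|I|\ge2$; say $1,2\in I$.

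We have $\hat\varphi_l(2\xi)=Q_l(\xi)\hat\varphi_l(\xi)$ for a trigonometric polynomial $Q_l$. This gives a second relation,

$$\sum_{l\in I}P_l(2\xi)Q_l(\xi)\hat\varphi_l(\xi)=0 .$$

Eliminating $\hat\varphi_1$ between the two yields a shorter relation, whose coefficients must all vanish. In particular,

$$P_1(\xi)P_2(2\xi)Q_2(\xi)=P_2(\xi)P_1(2\xi)Q_1(\xi).$$

The meromorphic function $P_2\hat\varphi_2/(P_1\hat\varphi_1)$ is therefore invariant under $\xi\mapsto2\xi$. Its Laurent expansion at $0$ shows that it is constant. Hence $\hat\varphi_2/\hat\varphi_1$ is $2\pi$-periodic.

By the Riesz property, $S_{l,0}$ is the set of $f\in\mathbb L_2$ such that $\hat f/\hat\varphi_l$ is $2\pi$-periodic. So $S_{1,0}=S_{2,0}$, a contradiction.

*Step 2: the space $\mathcal Z$ of tuples $(v_l)$ with $\sum_lv_l=0$ is finite dimensional.* The restrictions to $[0,1]$ of the functions $\varphi_l(\cdot+k)$ span a finite dimensional subspace of $\mathbb L_2[0,1]$. Let $(e_i)$ be a basis of it, and write

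$$\varphi_l(x+k)=\sum_i\Gamma_{i,l,k}\,e_i(x),\quad x\in[0,1].$$

Let $\Gamma(z)$ be the matrix of Laurent polynomials with entries $\sum_k\Gamma_{i,l,k}z^k$. Let $z$ act on sequences by $(z\beta)_k=\beta_{k-1}$. Then $\sum_lv_l=0$ if and only if $\Gamma(z)\beta=0$.

By Step 1, this system has no nonzero finitely supported solution. So $\Gamma$ has rank $L$ over the field $\mathbb R(z)$, and it has a nonzero minor $\Delta(z)$ of order $L$. Multiplying by the adjugate of the corresponding submatrix gives $\Delta(z)\beta_l=0$ for each $l$. The solutions of this linear recurrence form a finite dimensional space.

*Step 3: conclusion.* The space $\mathcal Z$ is invariant under integer translations. By the refinement equations, it is also invariant under $\delta:v\mapsto v(\cdot/2)$. Since $\delta$ is injective, it is a bijection of $\mathcal Z$. Conjugating integer translations by powers of $\delta$, we see that $\mathcal Z$ is invariant under dyadic translations.

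Being finite dimensional, $\mathcal Z$ is closed for local $\mathbb L_1$ convergence. It is therefore invariant under all translations, and under convolution with test functions. Convolution with an approximate identity tends to the identity on $\mathcal Z$, so it is eventually onto. Thus $\mathcal Z$ consists of smooth functions, and it is invariant under the derivative $\partial$.

On $\mathcal Z$ we have $\delta^{-1}\partial\delta=\partial/2$. The spectrum of $\partial$ is finite and invariant under halving, so $\partial$ is nilpotent. ∎

#### 4.2.2. Proof of Lemma 2

Let $\mathbb F$ be the vector space of finitely supported real families indexed by $(l,k)\in\mathcal L\times\mathbb Z$. Its algebraic dual is the space of all families $\beta$. Put

$$\mathbb F_0=\big\{(\langle g,\varphi_l(\cdot-k)\rangle)_{l,k}:\ g\in C_c^\infty\big\},\qquad y(h)=\big(\mathbb 1_A(l)\langle h,\varphi_l(\cdot-k)\rangle\big)_{l,k}.$$

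If $\beta$ annihilates $\mathbb F_0$, the associated functions satisfy $\sum_lv_l=0$. By Lemma 1, the value of $\beta$ at $y(h)$ is $\sum_{l\in A}\langle h,v_l\rangle=0$. So every linear form that vanishes on $\mathbb F_0$ vanishes at $y(h)$, which means that $y(h)\in\mathbb F_0$. Any test function $g$ that represents $y(h)$ has the required orthogonality.

As $h$ varies, the vectors $y(h)$ form a finite dimensional space. Choose a basis of it, represent each basis vector by a test function, and extend linearly. This gives $H$ and the $C_i$. There are finitely many sets $A$, so the constants can be taken independent of $A$. ∎

#### 4.2.3. Proof of Lemma 3

Take $D_0=4(H+1)$, increased to at least $4N$ in the orthonormal case. Fix $\Theta\in C_c^\infty(-2,2)$ equal to $x^r/r!$ on $[-1,1]$. Then $\chi=\Theta^{(r)}$ equals $1$ on $[-1,1]$. Define

$$\chi_J(x)=\chi\big(2^J(x-x_0)/D\big),\qquad h_J=\chi_J-\chi_{J+1},$$

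$$\Psi(y)=D^r\big(\Theta(y/D)-2^{-r}\Theta(2y/D)\big).$$

The function $\Psi$ is supported in $\{D/2\le|y|\le2D\}$, and its derivatives of order at most $r$ are bounded by $CD^r$. In the variable $y=2^Jx$ we have $h_J=\Psi^{(r)}(y-2^Jx_0)$.

Fix $\theta\in C_c^\infty(-1,1)$ with $\sum_k\theta(\cdot-k)=1$, and write

$$h_J=\sum_k\partial_y^r\big[\theta(y-k)\Psi(y-2^Jx_0)\big].$$

The term of index $k$ is supported in $[k-1,k+1]$, is bounded by $CD^r$, and is orthogonal to the polynomials of degree less than $r$. It vanishes unless $D/2-1\le|k-2^Jx_0|\le2D+1$.

Apply Lemma 2, translated by $k$, to each term. Summing and returning to the variable $x$, we obtain a smooth function $g_J$ with

$$g_J-\mathbb 1_A(l)h_J\ \perp\ S_{l,J}\quad(l\in\mathcal L),\qquad\|g_J^{(i)}\|_\infty\le C_iD^r2^{iJ}. \tag{4.2}$$

Both $g_J$ and $h_J$ are supported in

$$\{x:\ D/4\le2^J|x-x_0|\le3D\}. \tag{4.3}$$

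We set

$$f_0=\sum_{J=m}^{M-1}g_J,\qquad f_1=f_0+\chi_M .$$

Property (a) is immediate. A point belongs to at most four of the sets (4.3), which gives (b) and (d).

To prove (c), fix $l$ and $j\ge m$, and let $d_J=g_J-\mathbb 1_A(l)h_J$. The $h_J$ telescope, so

$$f_0=\sum_Jd_J\quad\text{if }l\notin A,\qquad f_1=\chi_m+\sum_Jd_J\quad\text{if }l\in A .$$

If $J\ge j$, then $u_{l,j}\in S_{l,J}$, and $\langle u_{l,j},d_J\rangle=0$ by (4.2). For the other terms, (2.2) and (4.3) give

$$\sum_{J<j}|\langle u_{l,j},d_J\rangle|\le CD^r\sum_{i\ge1}e^{-\gamma D2^i/4}\le CD^re^{-\gamma D/2}.$$

Since $\int u_{l,j}=1$ and $\chi_m=1$ on $\{|x-x_0|\le D2^{-m}\}$, we also have $|\langle u_{l,j},\chi_m\rangle-1|\le Ce^{-\gamma D}$.

In the orthonormal case, $u_{l,j}$ is supported in $\{|x-x_0|\le N2^{-j}\}$. On this set $\chi_m=1$, and $d_J=0$ for all $J<j$. Both errors then vanish. ∎

#### 4.2.4. End of the proof of Theorem 1

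Sufficiency is Proposition 1. Conversely, suppose that $A,A'\in\mathcal Q$ are disjoint.

• Assume that neither set contains the Fourier collection. Apply Lemma 3 to the multiresolution collections, with $m=0$. Choose $D$ so that $\eta\le\varepsilon$, then $M$ so that $\|f_1-f_0\|_2\le\varepsilon$. Using $A'$ for $f_0$ and $A$ for $f_1$, we get $\mathcal O_{\mathcal Q}(f_i)\le2\varepsilon$ for $i=0,1$. By (4.1), one of the two risks is at least $1/4$. So (2.3) fails as $\varepsilon\to0$.

• Assume that the Fourier collection belongs to $A'$; the generators are then orthonormal. Let $k$ be the smallest integer with $2^{-5k/2}\le\varepsilon$. Apply Lemma 3 to the multiresolution collections, with $D=D_0$, $m=3k$ and $M=5k$.

For small $\varepsilon$, the interval $I=\{|x-x_0|\le N2^{-m}\}$ lies in $(0,1)$, and $x\mapsto\sin2\pi(x-x_0)$ is bi-Lipschitz on $I$ with absolute constants. By Jackson's theorem, a function with Lipschitz constant $b$ on an interval of length $\ell$ is within $Cb\ell/\nu$ of a polynomial of degree at most $\nu$. Hence there is a polynomial $P$ of degree at most $2^m$ such that

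$$\sup_{x\in I}\big|P(\sin2\pi(x-x_0))-f_0(x)\big|\le C2^{M-2m}=C2^{-k}.$$

Let $\tau_0\in\mathcal S$ equal $P(\sin2\pi(x-x_0))$ on $[0,1]$, and let $\tau_1=\tau_0+f_1-f_0$.

The Fourier estimators of index at least $m$ are unbiased for $\tau_0$. For the other collections, the $u_{l,j}$ with $j\ge m$ are supported in $I$ and bounded in $\mathbb L_1$. So $B_l(m,\tau_0)\le C2^{-k}$ for $l\in A'$, and $B_l(m,\tau_1)\le C2^{-k}$ for $l\in A$.

Since $w_m\le C2^{-k}\sqrt k$, both $\mathcal O_{\mathcal Q}(\tau_i)$ tend to $0$ with $\varepsilon$. On the other hand, $T(\tau_1)-T(\tau_0)=1$ and $\|\tau_1-\tau_0\|_2\le C\varepsilon$. After multiplying both signals by a small constant, (4.1) contradicts (2.3).

Finally, the subsets of size $q$ intersect pairwise if and only if $2q>L$. ∎

### 4.3. Proof of Theorem 2

Apply Lemma 3 with $m=0$ and with the smallest $M\ge0$ such that $2^{-M(\alpha+1/2)}\le\varepsilon$. By (b) and interpolation between consecutive derivatives, $f_0$ and $f_1$ have Hölder norm of order $\alpha$ at most $CD^r2^{\alpha M}$.

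Put $\rho=c_0D^{-r}2^{-\alpha M}$. For $c_0$ small enough, $\rho f_0$ and $\rho f_1$ belong to $\mathcal H_\alpha$. Since $r\ge1$, we also have $\rho\|f_1-f_0\|_2\le\varepsilon$ and $\rho\eta\le e^{-\gamma D/2}$. By (4.1), one of the two risks is at least

$$\rho/4\ge cD^{-r}\varepsilon^{2\alpha/(2\alpha+1)} .$$

In the orthonormal case take $D=D_0$. Then $\rho f_0\in\mathcal N_{A'}(0)$ and $\rho f_1\in\mathcal N_A(0)$.

In general take $D=D_0+(2/\gamma)\ln(1/\varepsilon)$. Then $\rho f_0\in\mathcal N_{A'}(\varepsilon)$ and $\rho f_1\in\mathcal N_A(\varepsilon)$. ∎

### 4.4. Proof of Corollary 1

When $s=0$, some index $l_0$ is selected with probability at least $1/L$. Apply Lemma 3 with $A=\{l_0\}$, $m=0$ and $D=D_0$. By (b), there is a constant $\rho>0$ such that $\rho\|f_0\|_\infty\le1$ for all $M$. Let $f$ be the limit in (d). By (c),

$$\langle u_{l,j},f\rangle=\mathbb 1_{\{l=l_0\}}\quad\text{for all }l,j .$$

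Use the same noise for the signals $0$, $\rho f$ and $-\rho f$. The differences within each collection are the same in the three cases, and so is $(\hat l,\hat m)$.

On the event $\{\hat l=l_0\}$, the estimates under $\rho f$ and $-\rho f$ differ by $2\rho$. Hence, under one of these two signals, $|X_{\hat l,\hat m}|\ge\rho$ with probability at least $1/(2L)$.

Convergence of signals in $\mathbb L_2$ implies convergence of the laws of $Y$ in total variation. For $M$ large, the same event therefore has probability at least $1/(3L)$ under $s=\rho f_0$ or $s=-\rho f_0$. This signal satisfies $T(s)=0$, and $B_l(0,s)=0$ for $l\ne l_0$. ∎

### 4.5. Proof of Theorem 3

Let $\mathcal E$ be the set of functions supported in $[0,\infty)$ and bounded by $C(1+t)^C2^{-t}$ for some $C$. It is closed under convolution. A kernel $K$ corresponds to two *profiles*

$$k_\pm(t)=(\ln2)\,2^{-t}K(\pm2^{-t}),$$

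which belong to $\mathcal E$. Their sum $a=k_++k_-$ has integral one. We define $\bar k_\pm$ and $\bar a$ in the same way from $\bar K$.

Write $(b\star F)(t)=\int b(v)F(t+v)\,dv$, so that $b\star(b'\star F)=(b*b')\star F$. If $F_\pm(t)=s(\pm2^{-t})$, then

$$\langle K_{2^{-t}},s\rangle=(k_+\star F_++k_-\star F_-)(t). \tag{4.4}$$

For $b\in\mathcal E$, the function $b\cdot K=\int b(t)K_{2^{-t}}\,dt$ has profiles $b*k_\pm$, and

$$\Big|\langle(b\cdot K)_h,s\rangle-s(0)\int b\Big|\le\|b\|_1B_K(m,s)\quad\text{for }h\le2^{-m}. \tag{4.5}$$

Let $e=k_+*\bar k_--k_-*\bar k_+$. The determinant (3.1) equals $\int2^{-tz}e(t)\,dt$. So $\kappa$ is the first $i$ such that $e_i=\int t^ie(t)\,dt$ is nonzero, and $\kappa=\infty$ if and only if $e=0$. Expanding the convolutions gives

$$\bar a*k_\pm-a*\bar k_\pm=\pm e. \tag{4.6}$$

• *Sufficiency in (i).* If $e=0$, then $E=\bar a\cdot K=a\cdot\bar K$ is a kernel. By (4.5), $B_E\le C\min(B_K,B_{\bar K})$. Apply Proposition 1 to the single collection $u_m=E_{2^{-m}}$.

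• *Upper bound in (ii).* Let $P=\log_2(2/\varepsilon)$. Fix $\zeta\in C_c^\infty(0,1)$ with integral one, and put $\zeta_P=P^{-1}\zeta(\cdot/P)$. Define

$$U=(\zeta_P*\bar a)\cdot K,\qquad\bar U=(\zeta_P*a)\cdot\bar K .$$

By (4.5), $\langle U,s\rangle=s(0)$ on $\mathcal N_K$, and $\langle\bar U,s\rangle=s(0)$ on $\mathcal N_{\bar K}$. The moments of $e$ of order less than $\kappa$ vanish, so (4.6) and Taylor's formula give

$$\|U-\bar U\|_1=2\|\zeta_P*e\|_1\le2\|\zeta_P^{(\kappa)}\|_1\int t^\kappa|e(t)|\,dt\le CP^{-\kappa}.$$

Moreover,

$$\|U\|_2\le\|K\|_2\int|\zeta_P*\bar a|(t)\,2^{t/2}dt\le C2^{P/2}.$$

On $\mathcal H_0\cap(\mathcal N_K\cup\mathcal N_{\bar K})$, the risk of $Y(U)$ is thus at most $C(P^{-\kappa}+\sqrt\varepsilon)\le CP^{-\kappa}$.

• *Lower bound in (ii).* Now let $P=2\log_2(2/\varepsilon)$ and $\phi_0(t)=-t^\kappa/e_\kappa$, so that $e\star\phi_0=-1$. Let $\phi$ be continuous on $[0,\infty)$, equal to $\phi_0$ on $[0,P]$, zero on $[P+1,\infty)$, and such that $|\phi|\le|\phi_0|$. For $t\ge0$ define

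$$f_0(\pm2^{-t})=\pm\big((\bar a*k_\mp)\star\phi\big)(t),\qquad f_1(\pm2^{-t})=1\pm\big((a*\bar k_\mp)\star\phi\big)(t).$$

Near the origin, $f_0=0$ and $f_1=1$. Extend both functions to $0$ by continuity, and beyond $\pm1$ linearly so that they vanish for $|x|\ge2$. They belong to $\mathcal S$ and are bounded by $CP^\kappa$. By (4.4), $f_0\in\mathcal N_K$ and $f_1\in\mathcal N_{\bar K}$.

By (4.6),

$$(f_1-f_0)(\pm2^{-t})=1+(e\star\phi)(t)=\big(e\star(\phi-\phi_0)\big)(t).$$

For $t\le P$, the absolute value of this quantity is at most

$$C\int_{P-t}^\infty|e(v)|(t+v)^\kappa dv\le CP^\kappa2^{-3(P-t)/4}.$$

For $t>P$ it is at most $CP^\kappa$. Integrating the square against $2^{-t}dt$, and adding the contribution of $1\le|x|\le2$, we get

$$\|f_1-f_0\|_2\le CP^\kappa2^{-P/2}\le CP^\kappa\varepsilon .$$

Multiply both signals by $c_0P^{-\kappa}$ with $c_0$ small, and apply (4.1). This proves (ii). It also proves necessity in (i), because $\min(\mathcal O_K,\mathcal O_{\bar K})=\varepsilon$ on $\mathcal N_K\cup\mathcal N_{\bar K}$.

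• *Proof of (iii).* For any two of the kernels,

$$e_0=\int_0^1K-\int_0^1\bar K\ne0 .$$

So $\kappa=0$, and the smallest term is not attainable.

Put $o=k_+-k_-$ and $\bar o=\bar k_+-\bar k_-$. Then $o*\bar k_\pm-\bar o*k_\pm=e$ for both signs. Hence

$$E=\frac{o\cdot\bar K-\bar o\cdot K}{2e_0}$$

is an even kernel. By (4.5), $B_E\le C(B_K+B_{\bar K})$. The biases are nonincreasing in $m$, so $\mathcal O_E\le C\max(\mathcal O_K,\mathcal O_{\bar K})$.

Any two even kernels have $\kappa=\infty$, and the kernel built from them in the proof of (i) is again even. Repeating that construction over the even kernels attached to all the pairs, we obtain one kernel $E^*$ such that

$$\mathcal O_{E^*}\le C\min_{l\ne l'}\max(\mathcal O_{K_l},\mathcal O_{K_{l'}}).$$

Proposition 1, applied to the single collection $u_m=E^*_{2^{-m}}$, completes the proof. ∎
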